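# Deadline-Constrained Allocation with Bandit Feedback at the Full-Information Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

A queue receives adversarial arrivals in $[0,1]$, and each arrival must be served within $H$ rounds. Serving $u$ units in round $t$ costs $f_t(u)$, where the convex Lipschitz functions $f_t$ are fixed in advance by an adversary. The controller observes only the amount it pays. Exploration is difficult because every perturbation of the service must later be reversed, and reductions through switching costs give regret of order $T^{2/3}$. We construct a controller that meets every deadline with certainty and has expected regret

$$O\Big(\sqrt{(H+\log^6T)\,T\log N}\Big)$$

against any $N$ deadline-feasible schedulers with service rate at most one. It needs no smoothness, curvature, random arrivals, or feasibility margin. For $H\ge\log^6T$, this matches, up to an absolute constant, the worst-case regret when entire cost functions are revealed. Against all fixed scheduling filters, the regret is $\widetilde O(H\sqrt T)$. The minimax regret becomes $\widetilde\Theta(T^{2/3})$ if the unobserved cost may depend on the backlog or couple two queues, and it becomes linear against an adaptive adversary.

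## 1 Introduction

A scheduler often knows what it paid without knowing what another action would have cost. A transmitter can measure the energy it spent, and a charging station can read its bill. Neither observation reveals a cost curve. This paper asks how much that missing information matters when all work has a hard deadline.

Our starting point is the allocation model of Asgari [2]. Divisible work enters a lossless queue and must leave within $H$ rounds. That paper assumes that each cost function is revealed in full after the action, and it obtains regret $O(\sqrt{HT})$ against fixed scheduling filters when costs depend only on service. We keep the dynamics and the deadline, and reveal only the incurred cost.

Conservation creates the main obstacle. A bandit algorithm learns by perturbing its action, but extra service now means less service later. Independent perturbations accumulate and eventually empty the queue or miss a deadline. Reversing a perturbation can also be expensive. The adversary may make all benchmark schedulers agree on an action and place a kink of the cost at that action. A reversal in such a round acts as a switching cost, and bandit learning with switching costs has regret $\widetilde\Theta(T^{2/3})$ [11].

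We show that a single queue can avoid this penalty. The controller creates and removes perturbations in rounds in which the benchmark schedulers disagree. Its random service stays within the range of their actions, up to a vanishing error. Convexity then allows the learning progress in those rounds to pay for both the perturbations and their removal.

### 1.1 Contributions and organization

Let $L_u$ bound the Lipschitz constants and the values $|f_t(0)|$.

1. **Square-root regret with exact deadlines.** Theorem 6.6 gives expected regret $O\big(L_u\sqrt{(H+\log^6T)T\log N}\big)$ against any $N$ schedulers, which may be nonlinear and time-varying. Corollary 6.7 gives $\widetilde O(L_uH\sqrt T)$ against the whole filter class of [2].

2. **Equality with the full-information rate.** Proposition 8.1 gives a lower bound of $\Omega(L_u\sqrt{HT\log N})$ even when cost functions are revealed. The worst-case rates of the two feedback models therefore agree up to a constant when $H\ge\log^6T$, and up to $O(\log^3T)$ for shorter deadlines.

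3. **Exploration inside a corridor.** The underlying result, Theorem 6.5, does not use deadlines. It aggregates arbitrary scalar action sequences whose cumulative sums remain close. With high probability, the learner's cumulative action stays between their extremes at every time.

4. **Limits of the phenomenon.** An unobserved storage cost or a second queue changes the optimal exponent to $2/3$ (Theorem 8.2). An adaptive adversary forces linear regret (Proposition 8.3).

Section 2 reviews earlier work, and Sections 3 and 4 describe the model. Sections 5–7 give the controller, its analysis, and its implementation. Section 8 proves the lower bounds. Sections 9 and 10 list open questions and conclude.

## 2 Related Work

### 2.1 Deadline scheduling and storage control

Yao, Demers, and Shenker [21] study deadline scheduling with a known convex power function. Khojastepour and Sabharwal [15] represent delay-constrained schedulers as filters. Asgari and Neely [3, 4] develop regret guarantees for storage with adversarial arrivals, and Asgari [2] treats lossless storage with deadlines. These regret guarantees use cost subgradients.

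Xu [20] obtains $O(\sqrt{T\log N})$ regret against $N$ general policies in linear control by averaging their counterfactual trajectories. We also use averaged trajectories as a reference. That result assumes full cost feedback and unconstrained inputs.

### 2.2 Bandit control and switching costs

Holding a policy fixed over long batches gives $T^{2/3}$ regret for losses with bounded memory [1]. Li et al. [16] obtain the same exponent for selecting among controllers from realized costs. Dekel, Ding, Koren, and Peres [11] prove that it is unavoidable with switching costs, and Gan [13] determines the logarithmic factor.

For linear control with adversarial disturbances and bandit feedback, Gradu, Hallman, and Hazan [14] obtain $\widetilde O(T^{3/4})$ regret. Cassel and Koren [10] obtain $\widetilde O(T^{2/3})$ for smooth convex costs. The square-root bounds of Suggala et al. [18] and Sun and Lu [19] require strong convexity and smoothness, and they impose no hard state constraints. Neu et al. [17] obtain square-root regret in finite Markov decision processes under uniform mixing and a lower bound on stationary probabilities. Neither assumption holds here.

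### 2.3 Convex bandits and expert advice

Importance-weighted exponential weights originate in Auer et al. [5], and one-point gradient estimation for online convex optimization in Flaxman, Kalai, and McMahan [12]. Bubeck et al. [8] prove square-root regret for one-dimensional convex bandits without a state.

The closest methodological antecedent is the kernel method of Bubeck, Lee, and Eldan [9]. It matches the exploration scale to the spread of the learner's distribution, so that convexity pays for exploration. Lemma 6.3 follows this principle. It uses gamma variables to tolerate the distortions that conservation introduces.

### 2.4 Budget pacing

Braverman et al. [6, 7] compete with experts whose cumulative spending stays near a common schedule, under bandit and full feedback, respectively. Their basic requirement on the learner is a total budget. Our learner must satisfy upper and lower bounds on every prefix, and the two bounds coincide whenever arrivals pause for long enough.

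### 2.5 Scope of the contribution

Exponential weights, integration by parts, variance bonuses [5], and delaying updates to obtain independence [17, 19] are established tools. The lower bounds adapt the block construction of [2] and the multiscale walk of [11]. The contribution is an exploration process compatible with exact conservation, and the resulting square-root bound. We know of no earlier bound below order $T^{2/3}$ for this bandit problem.

## 3 Model, Information, and Benchmark

Write $y^+=\max\{y,0\}$ and $y^-=(-y)^+$. Let $[y]_a^b$ denote clipping to $[a,b]$. The symbols $c$ and $C$ denote positive absolute constants that may change between occurrences. Gamma variables have unit scale, and $\Gamma_\alpha$ denotes one with shape $\alpha$. Throughout, $2\le H\le T$.

### 3.1 Dynamics and deadlines

The backlog satisfies

$$x_1=0,\qquad x_{t+1}=x_t-u_t+w_t,\qquad w_t\in[0,1].$$

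Arrival $w_s$ must be served during rounds $s+1,\dots,s+H$. Put $W_t=\sum_{s\le t}w_s$ and $U_t=\sum_{s\le t}u_s$, with $w_s=0$ outside $1,\dots,T$. Serving the oldest work first shows that an action sequence is feasible exactly when

$$u_t\ge0,\qquad W_{t-H}\le U_t\le W_{t-1}\qquad\text{for all }t.\tag{3.1}$$

These constraints are convex and imply $u_t\le H$. After any feasible history, the rule $u_t=\min\{x_t,1\}$ preserves them, because $W_{t-H}$ grows by at most one per round. We use this rule after round $T$.

### 3.2 Costs and feedback

Each $f_t:[0,H]\to\mathbb R$ is convex and $L_u$-Lipschitz, with $|f_t(0)|\le L_u$. The adversary is *oblivious*: it fixes all arrivals and costs before the run. The controller chooses $u_t$ and then observes $w_t$ and the number $f_t(u_t)$.

### 3.3 Benchmark schedulers

A *scheduler* is a deterministic rule that maps the time and past arrivals to an action in $[0,1]$ and satisfies (3.1) on every arrival sequence. For a class $\Pi$ of schedulers, define

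$$\mathrm{Reg}_T(\Pi)=\sum_{t=1}^Tf_t(u_t)-\inf_{i\in\Pi}\sum_{t=1}^Tf_t(u_t^i).$$

The benchmark of [2] is the class of filters $u_t(\mathbf m)=\sum_{j=1}^Hm_jw_{t-j}$, where $\mathbf m$ ranges over the probability simplex $\Delta_H$.

### 3.4 The corridor problem

We first solve an auxiliary problem. There are $N\ge2$ fixed sequences $u_t^i\in[0,1]$, called experts, whose cumulative sums satisfy

$$\Omega_t:=\max_iU_t^i-\min_iU_t^i\le H.\tag{3.2}$$

The costs are fixed convex $1$-Lipschitz functions on $\mathbb R$ with $|f_t(0)|\le1$. In round $t$, the learner sees $(u_t^i)_i$, proposes a real number $v_t$, and observes $f_t(v_t)$. Theorem 6.6 converts these proposals into feasible service.

## 4 Applications and Modeling Scope

Consider a deferrable load that shares a meter with an unobserved base load $z_t$. A charge on demand above a threshold $\tau_t$ has the form $f_t(u)=\varrho_t(u+z_t-\tau_t)^+$. The bill does not identify the price or the location of the kink. This cost is neither smooth nor strongly convex, and it is covered whenever its parameters are bounded and $\varrho_t\ge0$.

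The benchmark may contain backlog-feedback rules. For any function $\phi$ with values in $[0,1]$, the rule

$$u_t=\max\big\{W_{t-H}-U_{t-1},\ \min\{x_t,\phi(x_t)\}\big\}$$

is a scheduler. As in [2], work is divisible and attempted service always succeeds.

## 5 Conservative Exploration and Delayed Exponential Weights

The learner follows a weighted average of the experts and adds random multiples of their deviations from that average. Three devices control the randomness.

- *Generations* remove old randomness from the state before it influences the weights.
- *Parcels* limit how much movement can share one random multiplier.
- *Probes* separate the slope of a cost from its unknown level.

### 5.1 Parameters

Fix the absolute constants

$$c_0=\tfrac12\mathbb P(\Gamma_8\le\tfrac12),\qquad C_0=72/c_0,\qquad \varepsilon=1/(16C_0).$$

In particular, $\varepsilon<10^{-3}$. Set

$$\Lambda=12\log T,\quad \lambda=\frac\varepsilon\Lambda,\quad \eta=\sqrt{\frac{\log N}{(H+\Lambda^6)T}},\quad \delta=64\eta H,\quad K=\frac1{8\eta}.\tag{5.1}$$

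If $\delta>1/2$, following any one expert has regret at most $T\le128\sqrt{HT\log N}$. We therefore assume $\delta\le1/2$.

### 5.2 Generations and their clock

Generation $k\ge0$ has a positive probability vector $\mathbf p^k$ on the experts. Define

$$\mu_t^k=\sum_ip_i^ku_t^i,\qquad \xi_t^{k,i}=u_t^i-\mu_t^k,\qquad \nu_t^k=\sum_ip_i^k(\xi_t^{k,i})^+,$$

$$\bar U_t^k=\sum_ip_i^kU_t^i,\qquad D_t^{k,i}=U_t^i-\bar U_t^k.$$

Thus $\nu_t^k$ measures the current disagreement, and $\xi_t^{k,i}=D_t^{k,i}-D_{t-1}^{k,i}$.

Epoch $k\ge1$ consists of rounds $t_{k-1}+1,\dots,t_k$, where $t_0=0$. During it, generation $k$ gradually replaces generation $k-1$. Their shares start at $\rho^k_{t_{k-1}}=0$ and $\rho^{k-1}_{t_{k-1}}=1$, and evolve by

$$r_t=\frac{\varepsilon\nu_t^k}{8H}+32\eta,\qquad \rho_t^k=\min\{1,\rho_{t-1}^k+r_t\},\qquad \rho_t^{k-1}=1-\rho_t^k.\tag{5.2}$$

The epoch ends when $\rho_t^k=1$ or $t=T$. Epoch $0$ and all epochs beyond the horizon are empty.

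Generation $k$ is active on the union $\mathcal T_k$ of epochs $k$ and $k+1$. Put $n_k=|\mathcal T_k|$. An epoch has at most $\lceil1/(32\eta)\rceil\le1/(16\eta)$ rounds. Hence

$$r_t\le\frac1{2H},\qquad n_k\le K,\qquad \sum_kn_k=2T.\tag{5.3}$$

For a round in epoch $k$ and $j\in\{k-1,k\}$, put

$$\dot\rho_t=\rho_t^k-\rho_{t-1}^k,\qquad \bar\rho_t^j=\frac{\min\{\rho_{t-1}^j,\rho_t^j\}}{1-\dot\rho_t}.$$

The two numbers $\bar\rho_t^j$ sum to one, and each is at least its numerator. Consequently, $\bar\rho_t^j$ lies between $\rho_{t-1}^j$ and $\rho_t^j$.

### 5.3 Parcels

Fix a generation $k$, an expert $i$, and a sign $s\in\{-1,1\}$. Regard $y_t=(sD_t^{k,i})^+$ as the content of a virtual first-in-first-out queue. This queue starts at time $t_{k-1}$, with $t_{-1}=0$. Its cumulative outflow is

$$O_t=\sum_{t_{k-1}<\tau\le t}(y_{\tau-1}-y_\tau)^+.$$

Cut the fluid passing through it into pieces of size $H$. For an integer $n\ge0$, parcel $\omega=(k,i,s,n)$ has signed content

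$$d_{\omega,t}=s\cdot\operatorname{length}\big([O_t,O_t+y_t]\cap[nH,(n+1)H]\big).$$

Write $\dot d_{\omega,t}=d_{\omega,t}-d_{\omega,t-1}$. A parcel of an active generation is *live* in round $t$ if its content is nonzero at time $t-1$ or $t$.

**Lemma 5.1 (Parcel decomposition).** *For each generation $k$ and expert $i$:*

1. *The contents sum to $D_t^{k,i}$, and each lies between $0$ and $D_t^{k,i}$.*
2. *The increments sum to $\xi_t^{k,i}$, and each lies between $0$ and $\xi_t^{k,i}$.*
3. *At most four parcels are live in a round.*
4. *Each parcel satisfies $\sum_t|\dot d_{\omega,t}|\le2H$.*

*Proof.* The first claim follows by summing the intersection lengths. Both endpoints of $[O_t,O_t+y_t]$ are nondecreasing, and at most one moves in a round. All intersection lengths therefore change in the same direction as $y_t$. Since $D\mapsto s(sD)^+$ is nondecreasing for either sign, the second claim follows.

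The intervals at consecutive times are nested and have length at most $H$. For each sign, they meet at most two cells in positive length. Finally, each endpoint crosses a given cell at most once. ∎

Give each parcel $\omega=(k,i,s,n)$ an independent gamma *amplitude* $G_\omega$ with shape $\alpha_\omega=p_i^k$. Let $\mathcal A_t$ be the set of live parcels, and put $S_t=\sum_{\omega\in\mathcal A_t}G_\omega$. Lemma 5.1 gives $\sum_{\omega\in\mathcal A_t}\alpha_\omega\le8$.

### 5.4 Probes

All draws in this subsection are independent and have density

$$h(\theta)=\frac{\Lambda e^{-\Lambda|\theta|}}{2(1-e^{-\Lambda})},\qquad|\theta|\le1.$$

Each parcel stores a number $\gamma$, initially zero, and a *reserve* $\beta$, initially drawn from $h$. Suppressing $\omega$, its perturbed content is

$$\tilde d_t=\Big(1+\frac\varepsilon4(\gamma_t+\beta_t)\Big)d_t.$$

The two numbers change only in the following cases.

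- **Regular step, $0<|\dot d_t|\le|d_t|$.** Draw a probe $\theta_t$ and set $\gamma_t=\gamma_{t-1}+(\theta_t-\gamma_{t-1})|\dot d_t|/|d_t|$.
- **Collapse, $|\dot d_t|>|d_t|$.** Use the reserve as the probe, $\theta_t=\beta_{t-1}$, and draw a new reserve $\beta_t$.

A collapsing parcel has too little remaining content to hold a fresh perturbation, so its probe is prepared earlier.

Both stored numbers lie in $[-1,1]$ and have mean zero. Moreover,

$$|\tilde d_t-\tilde d_{t-1}-\dot d_t|\le\varepsilon|\dot d_t|.\tag{5.4}$$

Indeed, in a regular step the increment of $(\gamma+\beta)d$ is $(\gamma_{t-1}+\beta_{t-1})\dot d_t+(\gamma_t-\gamma_{t-1})d_t$. In a collapse it is $\gamma_t\dot d_t+\beta_td_t-\beta_{t-1}d_{t-1}$, and $|\dot d_t|\le|d_{t-1}|<2|\dot d_t|$. Each expression has magnitude at most $4|\dot d_t|$.

### 5.5 The proposal

For a round $t$ in epoch $k$ and $j\in\{k-1,k\}$, define

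$$Z_t^j=\bar U_t^j+\lambda\sum_{\omega\text{ of generation }j}G_\omega\tilde d_{\omega,t},\qquad Z_t=\sum_j\rho_t^jZ_t^j,\qquad v_t=Z_t-Z_{t-1}.\tag{5.5}$$

Here $Z_0=0$. The same formulas apply at time $t_{k-1}$, where they agree with those of the preceding epoch.

For a parcel of generation $j$, define its nominal and actual increments by

$$a_{\omega,t}=\bar\rho_t^j\dot d_{\omega,t},\qquad b_{\omega,t}=\rho_t^j\tilde d_{\omega,t}-\rho_{t-1}^j\tilde d_{\omega,t-1}.$$

Then

$$v_t=\mu_t+\lambda\sum_{\omega\in\mathcal A_t}G_\omega b_{\omega,t},\qquad \mu_t=\sum_j\rho_t^j\mu_t^j+\dot\rho_t(\bar U_{t-1}^k-\bar U_{t-1}^{k-1}).\tag{5.6}$$

When $a_{\omega,t}\ne0$, the increment $b_{\omega,t}$ is affine in the probe $\theta_{\omega,t}$. Its coefficient $g_{\omega,t}$ equals $\frac\varepsilon4\rho_t^j|\dot d_{\omega,t}|\operatorname{sgn}(d_{\omega,t})$ in a regular step and $-\frac\varepsilon4\rho_{t-1}^jd_{\omega,t-1}$ in a collapse. Since $\dot\rho_t\le1/2$,

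$$|g_{\omega,t}|\ge\varepsilon|a_{\omega,t}|/8.\tag{5.7}$$

### 5.6 Loss estimates and weight updates

For each parcel with $a_{\omega,t}\ne0$, form

$$R_{\omega,t}=\mathbf 1_{\{G_\omega\ge1/T,\ S_t\le\Lambda\}}\,\frac{\Lambda\operatorname{sgn}(\theta_{\omega,t})\,f_t(v_t)}{\lambda g_{\omega,t}}.\tag{5.8}$$

Fix $k$ and $t\in\mathcal T_k$. Group the experts with $|\xi_t^{k,i}|>1/T$ by the sign of $\xi_t^{k,i}$ and the value of $\lceil\log_2|\xi_t^{k,i}|\rceil$. There are at most $\Lambda$ groups. For a group $I$, put

$$\pi_I=\sum_{i\in I}p_i^k,\qquad M_I=\sum_{i\in I}p_i^k\xi_t^{k,i}.$$

Let $\mathcal A_I$ contain the generation-$k$ parcels of its experts that have $a_{\omega,t}\ne0$. Define

$$\widehat\ell_t^k(i)=\frac{\xi_t^{k,i}}{M_I}\sum_{\omega\in\mathcal A_I}a_{\omega,t}R_{\omega,t}\qquad(i\in I).\tag{5.9}$$

Ungrouped experts receive the estimate zero.

When generation $k$ ends, compute

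$$\widehat L_i^k=\sum_{t\in\mathcal T_k}\widehat\ell_t^k(i),\qquad V_i^k=\sum_{t\in\mathcal T_k}|\xi_t^{k,i}|,$$

$$(\sigma_i^k)^2=C_1\bigg[(V_i^k)^2+\sum_t\bigg(\frac{H|\xi_t^{k,i}|+\Lambda^5}{\pi_{I(t)}}+\Lambda^6\bigg)\bigg].\tag{5.10}$$

The last sum runs over the rounds of $\mathcal T_k$ in which $i$ belongs to a group, denoted $I(t)$. The absolute constant $C_1$ is fixed in Lemma 6.4. Set

$$\widetilde L_i^k=\begin{cases}[\widehat L_i^k]_{-K}^K-(\sigma_i^k)^2/K,&\sigma_i^k\le K,\\-K,&\sigma_i^k>K,\end{cases}\qquad p_i^k\propto\exp\Big(-\eta\sum_{0\le j\le k-4}\widetilde L_i^j\Big).\tag{5.11}$$

In particular, $|\eta\widetilde L_i^k|\le1/4$.

**Algorithm 1 (Bandit aggregation in a corridor).** Initialize generation $0$ with uniform weights. For each epoch $k=1,2,\dots$:

1. Compute $\mathbf p^k$ from (5.11) and initialize generation $k$.
2. In each round, read the experts' actions and update the shares, parcels, and probes.
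3. Propose $v_t$ from (5.5), observe $f_t(v_t)$, and record (5.9) for both active generations.
4. When the epoch ends, compute $\widetilde{\mathbf L}^{k-1}$ and retire generation $k-1$.

## 6 Regret Analysis

### 6.1 Independence and feasibility

Generate the amplitudes and probes of each generation from its own independent seed. Let $\mathcal F_k$ be generated by seeds $0,\dots,k$, and let it be trivial for $k<0$. The *layout through epoch $k$* consists of the weights $\mathbf p^0,\dots,\mathbf p^k$ and the epoch boundaries, shares, unperturbed parcels, and groups that they determine through that epoch.

**Lemma 6.1 (Independence).** *The layout through epoch $k$ is $\mathcal F_{k-3}$-measurable. In particular, given $\mathcal F_{k-2}$, the layout on $\mathcal T_k$ is fixed, and the draws of generations $k-1,k,k+1$ are independent with their prescribed laws.*

*Proof.* The expert sequences are fixed, so it suffices to show that $\mathbf p^k$ is $\mathcal F_{k-3}$-measurable. This holds for $k\le3$ because the weights are uniform. The vector $\widetilde{\mathbf L}^j$ depends only on the fixed costs, the layout through epoch $j+1$, and seeds $j-1,j,j+1$. Since $\mathbf p^k$ uses only $j\le k-4$, induction proves the claim. ∎

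Consecutive weight vectors differ coordinatewise by at most a factor of two (Lemma A.4). For every real $y$, we have $\nu_t^k=\frac12\sum_ip_i^k|\xi_t^{k,i}|\le\sum_ip_i^k|u_t^i-y|$. Taking $y$ to be the mean of a neighboring generation gives

$$\nu_t^{k-1}/4\le\nu_t^k\le4\nu_t^{k-1}.\tag{6.1}$$

The rates $r_t$ sum to at most two in each epoch. Thus (5.2) and (6.1) imply $\sum_ip_i^kV_i^k=2\sum_{t\in\mathcal T_k}\nu_t^k\le CH$. Since $V_i^k\le n_k$,

$$\sum_ip_i^k(V_i^k)^2\le CHn_k.\tag{6.2}$$

**Lemma 6.2 (Corridor property).** *In every round with $S_t\le\Lambda$,*

$$\min_iU_t^i\le Z_t\le\max_iU_t^i,\tag{6.3}$$

$$\min_iu_t^i-32\eta\Omega_{t-1}\le v_t\le\max_iu_t^i+32\eta\Omega_{t-1}.\tag{6.4}$$

*Proof.* Let $t$ be in epoch $k$, let $j$ be active, and let $\tau\in\{t-1,t\}$. By Lemma 5.1, $Z_\tau^j-\bar U_\tau^j$ is a nonnegative combination of the deviations $D_\tau^{j,i}$. Its coefficients sum to at most $2\lambda S_t\le1/2$. Hence $Z_\tau^j$ is a convex combination of the $U_\tau^i$, which proves (6.3).

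By (5.4), the same argument applies to increments. It expresses $Z_t^j-Z_{t-1}^j$ as a convex combination of $\mu_t^j$ and the $u_t^i$, with weight at least $1/2$ on $\mu_t^j$. The distance from $\mu_t^j$ to either extreme action is at least $\nu_t^j$. The increment therefore stays at least $\nu_t^j/2\ge\nu_t^k/8$ inside both extremes. Finally,

$$v_t=\sum_j\rho_t^j(Z_t^j-Z_{t-1}^j)+\dot\rho_t(Z_{t-1}^k-Z_{t-1}^{k-1}).$$

The last term has magnitude at most $r_t\Omega_{t-1}\le\varepsilon\nu_t^k/8+32\eta\Omega_{t-1}$. ∎

### 6.2 A one-round inequality

The following lemma shows how learning pays for exploration. Its quantity $\mathcal E$ bounds the expected cost of the perturbation.

**Lemma 6.3 (Gamma exploration).** *Let $(G_\omega)$ be a finite family of independent gamma variables with shapes $\alpha_\omega>0$ satisfying $\sum_\omega\alpha_\omega\le8$. Let $a_\omega$ be constants with $\sum_\omega\alpha_\omega a_\omega=0$, and put $\nu=\sum_\omega\alpha_\omega a_\omega^+$. Let $(b_\omega)$ be independent of $(G_\omega)$ and satisfy*

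$$|b_\omega|\le2,\qquad\sum_\omega\alpha_\omega\mathbb Eb_\omega=0,\qquad|b_\omega-a_\omega|\le\varepsilon|a_\omega|+\varepsilon\nu+\delta.\tag{6.5}$$

*Let $f$ be convex and $1$-Lipschitz with right derivative $f'$, and fix $\mu\in\mathbb R$. Define*

$$\zeta=\lambda\sum_\omega G_\omega b_\omega,\qquad\mathcal E=\mathbb E[\zeta f'(\mu+\zeta)],\qquad\psi_\omega=\frac{\mathbb E[G_\omega f'(\mu+\zeta)]}{\alpha_\omega}.$$

*Then $0\le\mathbb Ef(\mu+\zeta)-f(\mu)\le\mathcal E$ and*

$$\sum_\omega\alpha_\omega a_\omega\psi_\omega\ge\frac{\mathcal E}{2\lambda}-C\delta.\tag{6.6}$$

*Whenever $za_\omega>0$ and $|a_\omega|\le2|z|$,*

$$z\psi_\omega\le f(\mu+z)-f(\mu)+\frac{\mathcal E}{4\lambda}+C\Big(\delta+\frac1T\Big).\tag{6.7}$$

*Proof.* The first assertion follows from $\mathbb E\zeta=0$ and convexity. Decompose

$$f(\mu+y)=f(\mu)+f'(\mu)y+\varphi_+(y)+\varphi_-(-y),$$

where each $\varphi_\pm$ is convex, nonnegative, and zero on $(-\infty,0]$. The corresponding subgradient selections are nondecreasing and take values in $[0,2]$.

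Apart from their error terms, (6.6) and (6.7) are linear in the function and its derivative. They hold with equality and no error for affine functions. The hypotheses are also invariant under reflection. It therefore suffices to treat one function $\varphi$ of this kind, with $\mu=0$.

Add an independent gamma variable, if necessary, to complete $\sum_\omega G_\omega$ to a variable $\Gamma$ of shape $8$. Put

$$P=\lambda\sum_\omega G_\omega a_\omega^+,\qquad Q=\lambda\sum_\omega G_\omega a_\omega^-,\qquad F=\lambda\nu\Gamma.$$

The variables $P$ and $Q$ are independent and have mean $\lambda\nu$. By Lemma A.1, $P/\Gamma$ and $Q/\Gamma$ are independent of $\Gamma$. Hence $\mathbb E[P\mid\Gamma]=F/8$. Markov's inequality for $Q/\Gamma$, together with the event $\Gamma\le1/2$, gives

$$\mathbb P(Q\le\lambda\nu/8)\ge c_0.\tag{6.8}$$

*Step 1: a comparison bound.* Suppose that $\delta\le\varepsilon\nu$. We claim that

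$$\mathbb E[(P+F)\varphi'(\zeta)]\le C_0\mathcal E.\tag{6.9}$$

In this case, (6.5) gives

$$|\zeta-(P-Q)|\le\varepsilon(P+Q)+2\varepsilon F.\tag{6.10}$$

Let $\Phi=\mathbb E\varphi(P/4)$ and $Y=(1-\varepsilon)P-(1+\varepsilon)Q$. Conditional Jensen gives $\mathbb E\varphi(F/32)\le\Phi$.

On the event in (6.8), $Y/2\ge Y':=\frac38P-\frac18\mathbb EP$. Since $P/4=\frac23Y'+\frac13\mathbb EY'$, convexity gives $\mathbb E\varphi(Y')\ge\Phi$. The event is independent of $P$, so $\mathbb E\varphi(Y/2)\ge c_0\Phi$. On the other hand, $Y\le\zeta+2\varepsilon F$. Therefore

$$c_0\Phi\le\tfrac12\mathbb E\varphi(\zeta)+\tfrac12\mathbb E\varphi(2\varepsilon F)\le\tfrac12\mathcal E+32\varepsilon\Phi.$$

As $32\varepsilon\le c_0/2$, this yields $\Phi\le\mathcal E/c_0$.

For every $y$, convexity gives $y\varphi'(\zeta)\le\varphi(y)+\zeta\varphi'(\zeta)$. Apply this with $y=P/4$ and $y=F/32$. The left side of (6.9) is then at most $36(\Phi+\mathcal E)\le C_0\mathcal E$.

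*Step 2: proof of (6.6).* If $\delta>\varepsilon\nu$, then $\sum_\omega\alpha_\omega(|a_\omega|+\mathbb E|b_\omega|)\le C\delta$. Both the left side of (6.6) and $\mathcal E/\lambda$ then have magnitude at most $C\delta$.

Otherwise, (6.10) gives $\zeta\le(1-\varepsilon)(P-Q)+2\varepsilon(P+F)$. Multiply by $\varphi'(\zeta)\ge0$ and use (6.9):

$$\mathcal E\le(1-\varepsilon)\lambda\sum_\omega\alpha_\omega a_\omega\psi_\omega+\mathcal E/8.$$

This proves (6.6).

*Step 3: proof of (6.7) for small $z$.* If $z<0$, then $z\psi_\omega\le0$ and there is nothing to prove. Assume $z>0$. With $X$ an independent standard exponential variable, Lemma A.1 gives

$$\psi_\omega=\mathbb E\varphi'(\zeta+\lambda Xb_\omega).\tag{6.11}$$

Suppose that $z<\varepsilon\nu+\delta$. If $\delta>\varepsilon\nu$, then $z\psi_\omega\le4\delta$. Otherwise, $z<2\varepsilon\nu$ and $b_\omega\le8\varepsilon\nu$. Every index $\omega'$ with $a_{\omega'}\ge\nu/16$ satisfies

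$$b_{\omega'}\ge(1-\varepsilon)\nu/16-2\varepsilon\nu\ge8\varepsilon\nu.$$

Thus $\psi_{\omega'}\ge\psi_\omega$ by (6.11). These indices contribute at least $\nu-8\nu/16=\nu/2$ to $\sum_{\omega'}\alpha_{\omega'}a_{\omega'}^+$. It follows that

$$\frac{\lambda\nu}2\psi_\omega\le\mathbb E[P\varphi'(\zeta)]\le C_0\mathcal E.$$

Hence $z\psi_\omega\le4\varepsilon C_0\mathcal E/\lambda=\mathcal E/(4\lambda)$.

*Step 4: proof of (6.7) for large $z$.* If $z\ge\varepsilon\nu+\delta$, then $b_\omega\le4z$. Put $B=4\lambda X$. Equation (6.11) and exponential integration by parts give

$$4\lambda z\psi_\omega\le4\lambda z\,\mathbb E\varphi'(\zeta+Bz)=\mathbb E[\varphi(\zeta+Bz)-\varphi(\zeta)].\tag{6.12}$$

First condition on a value $B\le1/2$. By convexity,

$$\varphi(\zeta+Bz)\le B\varphi(z)+\varphi\big(\zeta/(1-B)\big).$$

At a point $(y_\omega)$, the density of $(G_\omega/(1-B))_\omega$ relative to that of $(G_\omega)_\omega$ is

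$$\prod_\omega(1-B)^{\alpha_\omega}e^{By_\omega}\le e^{B\sum_\omega y_\omega}.$$

Split according to whether the scaled amplitudes sum to at most $\Lambda$. Since $(b_\omega)$ is independent of the amplitudes,

$$\mathbb E\big[\varphi\big(\zeta/(1-B)\big)\mid B\big]\le e^{B\Lambda}\mathbb E\varphi(\zeta)+8\lambda\,\mathbb E[\Gamma\mathbf 1_{\{\Gamma>\Lambda/2\}}].$$

The last term is at most $C\lambda/T$ by Lemma A.1.

For $z\le1$, the event $B>1/2$ contributes at most $2\mathbb E[B\mathbf 1_{\{B>1/2\}}]\le C\lambda/T$ to (6.12), because it implies $X>\Lambda$. Also, $\mathbb EB=4\lambda$ and $\mathbb Ee^{B\Lambda}-1=4\varepsilon/(1-4\varepsilon)\le1$. Therefore

$$4\lambda z\psi_\omega\le4\lambda\varphi(z)+\mathcal E+C\lambda/T.$$

For $z>1$, use $b_\omega\le2$ and repeat this argument with $B=4\lambda X/z$. The left side of (6.12) becomes $4\lambda\psi_\omega$, and $\mathbb EB=4\lambda/z$ and $\mathbb Ee^{B\Lambda}-1\le1/z$. To scale the amplitude tail as well, use the pointwise bound $e^{By}-1\le(e^{B\Lambda}-1)+Bye^{By}\mathbf 1_{\{y>\Lambda\}}$, and split at $B=1/8$ instead of $1/2$. For $B\le1/8$, the tail is at most $4\lambda B\,\mathbb E[\Gamma^2e^{\Gamma/8}\mathbf 1_{\{\Gamma>\Lambda\}}]\le C\lambda B/T$. The event $B>1/8$ implies $X>\Lambda z$ and contributes at most $8\lambda\mathbb E[X\mathbf 1_{\{X>\Lambda z\}}]\le C\lambda/(zT)$. Multiplication by $z$ gives the same inequality. Only $|z|\le1$ is needed below. ∎

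We now verify the hypotheses for a round $t$ in epoch $k$, conditional on $\mathcal F_{k-3}$. The identities $\sum_ip_i^j\xi_t^{j,i}=0$ and $\sum_ip_i^jD_\tau^{j,i}=0$ give the two centering conditions. Lemma 5.1 and (6.1) give

$$\nu=\sum_j\bar\rho_t^j\nu_t^j\in[\nu_t^k/4,\,1].$$

Finally,

$$b_{\omega,t}=\bar\rho_t^j(\tilde d_{\omega,t}-\tilde d_{\omega,t-1})+(\rho_t^j-\bar\rho_t^j)\tilde d_{\omega,t}+(\bar\rho_t^j-\rho_{t-1}^j)\tilde d_{\omega,t-1}.$$

Using (5.4) and $|\tilde d|\le2H$, we obtain

$$|b_{\omega,t}-a_{\omega,t}|\le\varepsilon|a_{\omega,t}|+2Hr_t\le\varepsilon|a_{\omega,t}|+\varepsilon\nu+\delta.$$

This also gives $|b_{\omega,t}|\le2$. Thus Lemma 6.3 applies to (5.6). Denote its quantities by $\mathcal E_t$ and $\psi_{\omega,t}$.

### 6.3 Moments of the estimates

For $t\in\mathcal T_k$, put $\ell_t^k(i)=\mathbb E[\widehat\ell_t^k(i)\mid\mathcal F_{k-2}]$, and let $\bar L_i^k=\sum_{t\in\mathcal T_k}\ell_t^k(i)$. For a round of epoch $k$, conditioning on $\mathcal F_{k-2}$ or on $\mathcal F_{k-3}$ gives the same law, by Lemma 6.1.

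**Lemma 6.4 (Mean and second moment).** *For an expert $i$ in a group $I$,*

$$\Big|\ell_t^k(i)-\frac{\xi_t^{k,i}}{M_I}\sum_{\omega\in\mathcal A_I}\alpha_\omega a_{\omega,t}\psi_{\omega,t}\Big|\le\frac CT.\tag{6.13}$$

*For a sufficiently large absolute constant $C_1$,*

$$|\bar L_i^k|\le K,\qquad\mathbb E[(\widehat L_i^k)^2\mid\mathcal F_{k-2}]\le(\sigma_i^k)^2,\qquad\sum_ip_i^k(\sigma_i^k)^2\le C(H+\Lambda^6)n_k.\tag{6.14}$$

*Proof.* Condition on $\mathcal F_{k-2}$ throughout. Write $\widehat\ell_t^k(i)=\sum_\omega\kappa_{\omega,t}R_{\omega,t}$, where $\kappa_{\omega,t}=\xi_t^{k,i}a_{\omega,t}/M_{I(t)}$ on $\mathcal A_{I(t)}$ and is zero elsewhere. Deviations within a group have a common sign and differ by at most a factor of two. Hence

$$\sum_\omega\alpha_\omega|\kappa_{\omega,t}|=\bar\rho_t^k|\xi_t^{k,i}|,\qquad|\kappa_{\omega,t}|\le\frac{2|a_{\omega,t}|}{\pi_{I(t)}}.\tag{6.15}$$

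*Mean.* Let $\mathbb E_\theta$ integrate only the probe $\theta_{\omega,t}$. The derivative of $v_t$ with respect to that probe is $\lambda G_\omega g_{\omega,t}$. Lemma A.2 gives

$$\mathbb E_\theta R_{\omega,t}=\mathbf 1_{\{G_\omega\ge1/T,\ S_t\le\Lambda\}}G_\omega\int_{-1}^1(h(\theta)-h(1))f_t'(v_t)\,d\theta.$$

In particular,

$$|\mathbb E_\theta R_{\omega,t}|\le G_\omega.\tag{6.16}$$

We have $h(1)\le C/T$. Lemma A.1 bounds both $\mathbb E[G_\omega\mathbf 1_{\{G_\omega<1/T\}}]$ and $\mathbb E[G_\omega\mathbf 1_{\{S_t>\Lambda\}}]$ by $C\alpha_\omega/T$. Thus $|\mathbb ER_{\omega,t}-\alpha_\omega\psi_{\omega,t}|\le C\alpha_\omega/T$, and (6.13) follows from (6.15). Equations (6.15) and (6.16) also give $|\bar L_i^k|\le n_k\le K$.

*Second moment in one round.* If $S_t\le\Lambda$, Lemma 6.2 gives $|f_t(v_t)|\le3$. By (5.7),

$$|\kappa_{\omega,t}R_{\omega,t}|\le\frac{C\Lambda^2}{\pi_{I(t)}}\mathbf 1_{\{G_\omega\ge1/T\}}.$$

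These indicators are independent. Their means sum to at most $4\Lambda\pi_{I(t)}$ over $\mathcal A_{I(t)}$, by Lemmas 5.1 and A.1. Therefore

$$\mathbb E\Big(\sum_\omega|\kappa_{\omega,t}R_{\omega,t}|\Big)^2\le C\Big(\frac{\Lambda^5}{\pi_{I(t)}}+\Lambda^6\Big).\tag{6.17}$$

*Dependence between rounds.* Split the estimate as $E_t^{\rm reg}+E_t^{\rm col}$ according to the type of each parcel's step. Put $J_t=\sum_\omega|\kappa_{\omega,t}|G_\omega$.

Let $\mathcal G_t$ be generated by all amplitudes, all reserves, and the regular probes drawn through round $t$, for generations $k-1,k,k+1$. Then $E_t^{\rm reg}$ is $\mathcal G_t$-measurable. Its probes are not among the variables generating $\mathcal G_{t-1}$, so (6.16) gives

$$|\mathbb E[E_t^{\rm reg}\mid\mathcal G_{t-1}]|\le J_t.$$

For collapses, reverse time. Let $\mathcal H_t$ be generated by all amplitudes, all regular probes, and the reserves not used as probes before round $t$. These $\sigma$-fields decrease. A reserve used in round $s$ has no effect on later proposals in $\mathcal T_k$. Thus $E_t^{\rm col}$ is $\mathcal H_t$-measurable, and

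$$|\mathbb E[E_t^{\rm col}\mid\mathcal H_{t+1}]|\le J_t.$$

Subtract these conditional means and use orthogonality of martingale differences, once in each direction of time. This gives

$$\mathbb E(\widehat L_i^k)^2\le C\sum_t\mathbb E\big[(E_t^{\rm reg})^2+(E_t^{\rm col})^2\big]+C\,\mathbb E\Big(\sum_tJ_t\Big)^2.$$

The first sum is controlled by (6.17). The variable $\sum_tJ_t$ has mean at most $V_i^k$. By Cauchy–Schwarz, Lemma 5.1(4), and (6.15), its variance is

$$\sum_\omega\alpha_\omega\Big(\sum_t|\kappa_{\omega,t}|\Big)^2\le2H\sum_t\sum_{\omega\in\mathcal A_{I(t)}}\frac{\alpha_\omega\kappa_{\omega,t}^2}{|a_{\omega,t}|}\le4H\sum_t\frac{|\xi_t^{k,i}|}{\pi_{I(t)}}.$$

This proves the second assertion of (6.14). None of these constants depends on $C_1$.

Finally, average (5.10) over $\mathbf p^k$. Each group's mass cancels its denominator. There are at most $\Lambda$ groups in a round, and their largest deviation magnitudes sum to at most four. Together with (6.2), this proves the last assertion. ∎

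### 6.4 General upper bounds

**Theorem 6.5 (Aggregation in a corridor).** *In the corridor problem, Algorithm 1 satisfies, for every expert $i$,*

$$\mathbb E\sum_{t=1}^T\big(f_t(v_t)-f_t(u_t^i)\big)\le C\sqrt{(H+\log^6T)T\log N}.$$

*With probability at least $1-CT^{-2}$, every round has $S_t\le\Lambda$ and hence satisfies (6.3) and (6.4).*

*Proof.* The probability bound follows from Lemmas 6.1 and A.1 and a union bound.

Consider a round in epoch $k$, with $j$ ranging over $\{k-1,k\}$. Average (6.13) over the experts. Ungrouped experts contribute an error of at most $C/T$, so (6.6) gives

$$\sum_j\langle\mathbf p^j,\boldsymbol\ell_t^j\rangle\ge\frac{\mathcal E_t}{2\lambda}-C\Big(\delta+\frac1T\Big).$$

For a grouped expert, the main term in (6.13) is $\bar\rho_t^j$ times a convex combination of the numbers $\xi_t^{j,i}\psi_{\omega,t}$. Each satisfies (6.7) with $z=\xi_t^{j,i}$. Also, $f_t(\mu_t+\xi_t^{j,i})\le f_t(u_t^i)+|\mu_t-\mu_t^j|$. Therefore

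$$\sum_j\ell_t^j(i)\le f_t(u_t^i)-f_t(\mu_t)+\frac{\mathcal E_t}{4\lambda}+\max_j|\mu_t-\mu_t^j|+C\Big(\delta+\frac1T\Big).$$

This remains true if $i$ is ungrouped in either generation, since its deviation there is at most $1/T$.

Subtract the two displays. The remaining term $\mathcal E_t/(4\lambda)$ is at least $\mathcal E_t$ and so covers the cost of exploration. Thus

$$\mathbb E[f_t(v_t)\mid\mathcal F_{k-3}]-f_t(u_t^i)\le\sum_j\langle\mathbf p^j-\mathbf e_i,\boldsymbol\ell_t^j\rangle+\max_j|\mu_t-\mu_t^j|+C\Big(\delta+\frac1T\Big).\tag{6.18}$$

We sum the three terms separately. Put $A_k=\sum_lp_l^k(\widetilde L_l^k)^2$. Lemmas 6.4 and A.3 give $\mathbb E\sum_kA_k\le C(H+\Lambda^6)T$. Together with Lemma A.4, they yield

$$\begin{aligned}\mathbb E\sum_k\langle\mathbf p^k-\mathbf e_i,\bar{\mathbf L}^k\rangle&\le\mathbb E\sum_k\langle\mathbf p^k-\mathbf e_i,\widetilde{\mathbf L}^k\rangle+16\eta\,\mathbb E\sum_{k,l}p_l^k(\sigma_l^k)^2\\&\le\frac{\log N}\eta+C\eta(H+\Lambda^6)T.\end{aligned}$$

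For the second term, (5.6) gives

$$\max_j|\mu_t-\mu_t^j|\le\sum_l|p_l^k-p_l^{k-1}|\big(|\xi_t^{k,l}|+H\dot\rho_t\big).$$

Over epoch $k$, the quantities $H\dot\rho_t$ sum to at most $\min\{H,n_k\}\le\sqrt{Hn_k}$. Let $\chi_k^2=\sum_l(p_l^k-p_l^{k-1})^2/p_l^k$. By Cauchy–Schwarz and (6.2), the epoch contributes at most

$$C\chi_k\sqrt{Hn_k}\le C(\chi_k^2/\eta+\eta Hn_k).$$

Lemma A.4 bounds the expected sum over epochs by $C\eta(H+\Lambda^6)T$. The last term of (6.18) sums to $C(\eta HT+1)$. Substituting (5.1) completes the proof. ∎

**Theorem 6.6 (Bandit allocation with exact deadlines).** *For every class $\Pi$ of $N\ge2$ schedulers, there is a bandit controller that always satisfies (3.1) and, on every oblivious instance, has*

$$\boxed{\mathbb E[\mathrm{Reg}_T(\Pi)]\le CL_u\sqrt{(H+\log^6T)\,T\log N}.}$$

*Proof.* Rescale so that $L_u=1$. Extend each cost to $\mathbb R$ by $u\mapsto\min_{y\in[0,H]}\{f_t(y)+|u-y|\}$. The extension is convex and $1$-Lipschitz, and it agrees with $f_t$ on $[0,H]$. Section 5.1 covers the case $\delta>1/2$.

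Let $u_t^\circ=H^{-1}\sum_{j=1}^Hw_{t-j}$ be the moving-average scheduler. Run Algorithm 1 with the experts

$$\check u_t^i=(1-\delta)u_t^i+\delta u_t^\circ.$$

They are feasible, and this replacement changes each benchmark cost by at most $\delta T$. By (3.1), their width satisfies

$$\Omega_{t-1}\le W_{t-2}-W_{t-1-H}\le Hu_t^\circ\le H.$$

In particular, $\min_i\check u_t^i\ge\delta u_t^\circ\ge32\eta\Omega_{t-1}$.

The value $S_t$ is known before acting. Serve $u_t=v_t$ until the first round with $S_t>\Lambda$. From that round onward, serve $\min\{x_t,1\}$. Before the change, $U_t=Z_t$, and Lemma 6.2 gives (3.1). The fallback rule preserves (3.1).

Couple this controller with an uninterrupted run of Algorithm 1. They differ with probability at most $CT^{-2}$. Equation (5.6) gives $\mathbb Ev_t^2\le C$, and fallback actions are at most one. By Cauchy–Schwarz, their expected total costs differ by at most $C$. Theorem 6.5 and $\delta T\le64\sqrt{HT\log N}$ finish the proof. ∎

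**Corollary 6.7 (All fixed filters).** *There is an always-feasible bandit controller with*

$$\mathbb E[\mathrm{Reg}_T(\Delta_H)]\le CL_u\sqrt{H(H+\log^6T)\,T\log T}.$$

*Proof.* Use the filters whose coordinates are multiples of $1/(HT)$. There are at most $\binom{HT+H}H\le(e(T+1))^H$ of them. Rounding the cumulative sums of any filter to this grid changes each coordinate by at most $1/(HT)$, and hence each action by at most $1/T$. Apply Theorem 6.6. ∎

## 7 Implementation

Only two generations are active at once. For each expert and sign, a generation needs only the cells containing the endpoints of its virtual queue. Amplitudes and reserves can be drawn when first needed. Each group sum in (5.9) is computed once and shared by the group.

The controller therefore uses $O(N)$ memory and $O(N)$ real-arithmetic operations and random draws per round, in addition to simulating the schedulers. The grid in Corollary 6.7 has size exponential in $H$. The absolute constants are large and have not been optimized.

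## 8 Lower Bounds and Minimax Implications

### 8.1 The full-information benchmark

**Proposition 8.1.** *Suppose that $N\ge2$ and $T\ge2H\log_2N$. There is a class of at most $N$ schedulers against which every feasible controller, even with full cost feedback, has expected regret at least $cL_u\sqrt{HT\log N}$ on some oblivious instance.*

*Proof.* Put $q=\lfloor\log_2N\rfloor$. Use $q$ stages, each containing $n=\lfloor T/(2Hq)\rfloor$ blocks of $2H$ rounds. In each block, one unit arrives in each of rounds $1,\dots,H-1$. The cost is $L_u\varsigma u$ in rounds $H+1,\dots,2H$, where $\varsigma$ is a uniform sign drawn independently for that block. All other costs and arrivals are zero.

The backlog at the start of round $H+1$ is independent of $\varsigma$ and must be served within the block. Every controller therefore has zero expected cost.

Consider the $2^q$ schedulers that choose, in each stage, between the early rule $\min\{x_t,1\}$ and the late rule $(W_{t-H}-U_{t-1})^+$. Their block costs are $0$ and $L_u\varsigma(H-1)$, respectively. A sum of $n$ independent signs has expected magnitude at least $\sqrt{n/3}$ [2, Lemma A.2]. The expected regret is thus at least

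$$\tfrac12qL_u(H-1)\sqrt{n/3}\ge cL_u\sqrt{HT\log N}.$$

Some fixed choice of signs attains this bound. ∎

### 8.2 Storage costs and coupled queues

**Theorem 8.2.** *Let $H=2$, and let the costs be oblivious, convex, and bounded and Lipschitz with sufficiently large absolute constants. The minimax bandit regret against fixed filters is $\widetilde\Theta(T^{2/3})$ in each of the following models:*

1. *One queue with costs $c_t(x_t,u_t)$.*
2. *Two queues with a joint cost of their two service amounts.*

*Proof.* We first adapt the construction of [11] to a game with actions $y_1,\dots,y_n\in[0,1]$ and $y_0=0$. Put $q=\lfloor\log_2n\rfloor+1$ and $\kappa=n^{-1/3}/q$. Let $\operatorname{par}(t)$ be obtained by clearing the lowest nonzero binary digit of $t$. Define

$$B_0=0,\qquad B_t=B_{\operatorname{par}(t)}+X_t/(4q),$$

where the $X_t$ are independent standard normal variables. For a hidden uniform sign $\varsigma$, the observed cost is

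$$B_t+\varsigma\kappa y_t+|y_t-y_{t-1}|.\tag{8.1}$$

Let $M=\sum_t|y_t-y_{t-1}|$. Compare with the best constant action, charged no movement. The regret is $M+\kappa\sum_ty_t$ when $\varsigma=1$, and $M+\kappa\sum_t(1-y_t)$ otherwise.

The learner knows its movement, so its observation is equivalent to $o_t=B_t+\varsigma\kappa y_t$, with $o_0=0$. Given $\varsigma$, the past observations, and the learner's seed, $o_t-o_{\operatorname{par}(t)}$ is normal with mean $\varsigma\kappa(y_t-y_{\operatorname{par}(t)})$ and variance $1/(16q^2)$. Every round belongs to at most $q$ intervals $(\operatorname{par}(t),t]$. The chain rule for relative entropy therefore gives

$$\mathrm{KL}(\mathbb P_+\|\mathbb P_-)=32\kappa^2q^2\,\mathbb E_+\sum_t(y_t-y_{\operatorname{par}(t)})^2\le32\kappa^2q^3\,\mathbb E_+M.$$

If $\mathbb E_+M\ge n^{2/3}/(64q)$, the expected regret is at least $n^{2/3}/(128q)$. Otherwise, Pinsker's inequality bounds the total variation distance by $1/2$, and the expected regret is at least $\kappa n/4$.

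Each $B_t$ has variance at most $1/(16q)$. Clipping all these values to $[-1,1]$ changes the run with probability at most $2ne^{-8q}\le2n^{-10}$. Since regret is at most $2n$, the lower bound $\Omega(n^{2/3}/\log n)$ also holds for bounded costs.

We embed this game in rounds $3,\dots,T$, shifting its indices by two. A free choice of the initial action changes the bound by at most one.

In the first model, let $w_t=1$ throughout and put $y_t=x_t-u_t\in[0,1]$. Then $u_t=1+y_{t-1}-y_t$ for $t\ge3$. The convex cost

$$c_t(x,u)=B_t+\varsigma\kappa(x-u)+|u-1|$$

equals (8.1), and the filter $(1-y,y)$ realizes the constant action $y$.

In the second model, send one unit to the two queues in alternating rounds. In round $t\ge3$, the queue with the newer arrival serves some $u^{\rm new}=y_t\in[0,1]$. The other must serve $u^{\rm old}=1-y_{t-1}$. The cost

$$B_t+\varsigma\kappa u^{\rm new}+|u^{\rm new}+u^{\rm old}-1|$$

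again equals (8.1). Using the filter $(y,1-y)$ in both queues realizes the constant action $y$. Averaging fixes an oblivious instance in each model.

For the upper bound, we use the following result of [9]. On a convex body in $\mathbb R^d$, oblivious convex losses in $[0,1]$ admit expected bandit regret $\operatorname{poly}(d,\log n)\sqrt n$ over $n$ rounds. As in [1], run this algorithm on batches of length $\tau=\lceil T^{1/3}\rceil$. Assign each arrival the filter chosen for its batch and queue. All deadlines are met. After the first $H$ rounds of a batch, the trajectory equals that of the chosen filters. The total cost of the remaining rounds is therefore an observed value of a fixed convex function of those filters. The regret is $\widetilde O(T/\tau+\sqrt{\tau T})=\widetilde O(T^{2/3})$. ∎

### 8.3 Why the adversary must be oblivious

The full-information guarantee of [2] permits costs that react to earlier actions, with regret evaluated on the realized functions. Bandit feedback does not allow this.

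**Proposition 8.3.** *For $H=2$ and $L_u=1$, an adaptive adversary can force expected regret at least $\frac12\lfloor(T-1)/2\rfloor$ against the two pure-delay filters.*

*Proof.* Send one unit in every odd round. In odd rounds $t\ge3$, the deadline forces $u_t=x_t$. In those rounds, set $f_t(u)=\varsigma(u-x_t)$ for a fixed hidden sign $\varsigma$. Use zero costs elsewhere.

Every observed cost is zero, so the law of the controller's trajectory does not depend on $\varsigma$. For $\varsigma=1$, its regret against delay one is $\sum_tx_t$. For $\varsigma=-1$, its regret against delay two is $\sum_t(1-x_t)$. Both sums run over the odd rounds $t\ge3$, and together they equal $\lfloor(T-1)/2\rfloor$. ∎

### 8.4 Minimax bounds

Let $\mathfrak R^{\rm full}_{T,H,N}$ and $\mathfrak R^{\rm ban}_{T,H,N}$ be the minimax expected regrets under the two feedback models, maximized over classes of at most $N$ schedulers. For $T\ge2H\log_2N$,

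$$cL_u\sqrt{HT\log N}\le\mathfrak R^{\rm full}_{T,H,N}\le\mathfrak R^{\rm ban}_{T,H,N}\le CL_u\sqrt{(H+\log^6T)T\log N}.$$

If also $H\ge\log^6T$, then

$$\boxed{\mathfrak R^{\rm ban}_{T,H,N}=\Theta\big(\mathfrak R^{\rm full}_{T,H,N}\big)=\Theta\big(L_u\sqrt{HT\log N}\big).}$$

For $N=2$, the schedulers in Proposition 8.1 are the filters with delays $1$ and $H$. When $T\ge2H$, the bandit regret against all filters therefore lies between $\Omega(L_u\sqrt{HT})$ and $\widetilde O(L_uH\sqrt T)$.

## 9 Future Research Directions

For the full filter class, our bounds determine the exponent of $T$ but leave a factor of $\sqrt H$, apart from logarithms. Closing this gap and finding a controller with running time polynomial in $H$ remain open.

Theorem 8.2 uses a storage cost that the controller cannot observe. It does not decide the case in which the storage cost is known and only the service cost has bandit feedback. We also do not know whether the term $\log^6T$ can be removed for short deadlines.

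## 10 Conclusion

A single queue can meet every deadline and attain square-root regret while observing only its own convex service cost. For worst-case finite benchmark classes and deadlines of at least $\log^6T$, revealing entire cost functions improves the regret by at most a constant factor. The controller achieves this by placing exploration, and its reversal, where the benchmark schedulers disagree. An unobserved storage cost or a second coupled queue restores the $T^{2/3}$ rate of bandits with switching costs.

## A Supporting Lemmas

### A.1 Gamma variables and probes

**Lemma A.1.** *Let $\mathbf G$ have independent gamma coordinates with shapes $\alpha_\omega$, and let $X$ be an independent standard exponential variable.*

1. *The sum of the coordinates is independent of their proportions.*
2. *$\mathbb E[G_\omega\Psi(\mathbf G)]=\alpha_\omega\mathbb E\Psi(\mathbf G+X\mathbf e_\omega)$ for bounded measurable $\Psi$.*
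3. *$\mathbb Eg'(X)=\mathbb Eg(X)-g(0)$ for Lipschitz $g$.*
4. *For $0<\alpha\le9$, $\mathbb P(\Gamma_\alpha>\Lambda/2)\le2^9T^{-3}$.*
5. *For $0<\alpha\le1$, $\mathbb P(\Gamma_\alpha\ge1/T)\le\alpha\Lambda$.*

*Proof.* The first claim is the standard gamma–Dirichlet factorization. Multiplying a gamma density of shape $\alpha$ by its argument gives $\alpha$ times the density of shape $\alpha+1$, which proves the second. The third is integration by parts. The fourth follows from $\mathbb Ee^{\Gamma_\alpha/2}=2^\alpha$.

For $\alpha\le1$, the gamma density is at most $2\alpha y^{\alpha-1}e^{-y}$. Its integral over $[1/T,\infty)$ is at most $2\alpha(1+\log T)\le\alpha\Lambda$. ∎

The truncated moments used in Section 6 follow by combining parts 2 and 4. For example, $\mathbb E[\Gamma_8\mathbf 1_{\{\Gamma_8>\Lambda/2\}}]=8\,\mathbb P(\Gamma_9>\Lambda/2)$. Part 2 also gives $\mathbb E[G_\omega\mathbf 1_{\{G_\omega<1/T\}}]\le\alpha_\omega\mathbb P(X<1/T)\le\alpha_\omega/T$.

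**Lemma A.2.** *If $\theta$ has density $h$ and $g$ is Lipschitz, then*

$$\Lambda\,\mathbb E[\operatorname{sgn}(\theta)g(\theta)]=\int_{-1}^1(h(y)-h(1))g'(y)\,dy.$$

*Proof.* The function $h-h(1)$ vanishes at both endpoints and has derivative $-\Lambda\operatorname{sgn}(y)h(y)$ almost everywhere. Integrate by parts. ∎

### A.2 Truncation and delayed exponential weights

**Lemma A.3.** *Suppose that $\mathbb E\widehat L=\bar L\in[-K,K]$ and $\mathbb E\widehat L^2\le\sigma^2$. The variable $\widetilde L$ defined by (5.11) satisfies*

$$\bar L-2\sigma^2/K\le\mathbb E\widetilde L\le\bar L,\qquad\mathbb E\widetilde L^2\le4\sigma^2.$$

*Proof.* If $\sigma\le K$, use $|[y]_{-K}^K-y|\le y^2/K$ and $|\widetilde L|\le|\widehat L|+\sigma$. Otherwise, $\widetilde L=-K$, and $0\le\bar L+K\le2K\le2\sigma^2/K$. ∎

**Lemma A.4.** *Suppose that $|\eta\widetilde L_i^k|\le1/4$, that only finitely many loss vectors are nonzero, and that the weights follow (5.11). Put*

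$$A_k=\sum_ip_i^k(\widetilde L_i^k)^2,\qquad\chi_k^2=\sum_i\frac{(p_i^k-p_i^{k-1})^2}{p_i^k}.$$

*Then $1/2\le p_i^k/p_i^{k-1}\le2$, and for every $i$,*

$$\sum_k\chi_k^2\le C\eta^2\sum_kA_k,\qquad\sum_k\langle\mathbf p^k-\mathbf e_i,\widetilde{\mathbf L}^k\rangle\le\frac{\log N}\eta+C\eta\sum_kA_k.$$

*Proof.* Quantities with negative indices are zero. The ratio $p_i^k/p_i^{k-1}$ equals $e^{-\eta\widetilde L_i^{k-4}}$ divided by its average under $\mathbf p^{k-1}$. It therefore lies in $[e^{-1/2},e^{1/2}]$. Its variance under $\mathbf p^{k-1}$ is at most $C\eta^2\sum_ip_i^{k-1}(\widetilde L_i^{k-4})^2$. Weights at most four indices apart agree up to a constant factor, so $\chi_k^2\le C\eta^2A_{k-4}$.

The vector $\mathbf p^{k+3}$ is the undelayed exponential-weights distribution for loss $k$. The usual potential calculation, with $e^{-y}\le1-y+y^2$ for $|y|\le1$, gives

$$\sum_k\langle\mathbf p^{k+3}-\mathbf e_i,\widetilde{\mathbf L}^k\rangle\le\frac{\log N}\eta+8\eta\sum_kA_k.$$

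Finally, Cauchy–Schwarz gives

$$\langle\mathbf p^k-\mathbf p^{k+3},\widetilde{\mathbf L}^k\rangle\le C(\chi_{k+1}+\chi_{k+2}+\chi_{k+3})\sqrt{A_k}\le C\eta\sum_{j=k-3}^kA_j.$$

Sum over $k$. ∎
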